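# Incentive-Aware Synthetic Control in Calendar Time: The Minimax Price of a Voluntary Control Group

Claude

*Autonomous unpublished manuscript*

## Abstract

A synthetic control needs donors that are observed at the same dates as the treated units. We ask whether a platform can maintain such donors by persuasion alone, when the latent factors drift and the same $N$ units choose at every date, remembering all they have seen. Let $\sigma^2$ be the noise variance and $\tau$ the persistence time of the factors. For myopic Bayesian units and fixed rank, we show that the minimax mean squared error of the counterfactual trajectory is of order
$$\frac1{1+\lambda+\sqrt{\lambda\tau}},\qquad \lambda=\frac{N}{\sigma^2+\tau}.$$
Forced assignment gives the same formula with $\lambda=N/\sigma^2$, so incentives act like extra noise of variance $\tau$. We also show that order $\sigma^2/\tau+\tau/\sigma^2$ units are necessary and sufficient to sustain unit overlap. The upper bounds come from one prior-independent policy, which runs forever after a single pilot experiment. The lower bounds cover all messaging policies, and we extend the error lower bound to forward-looking units.

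## 1 Introduction

Synthetic control methods predict a treated unit's outcomes under control by combining the outcomes of *donor* units (Abadie et al., 2010). This requires *unit overlap*: the donors' latent factors must span that of the treated unit. Ngo et al. (2026) observed that overlap can fail when units choose their own interventions. They showed that incentive-compatible recommendations can restore it, and asked for lower bounds on the number of units required.

In their protocol, units arrive one after another and decide once. One unit's entire post-intervention period is observed before the next unit decides, and the next unit then faces the same time factors. A donor recruited once is therefore useful forever.

Most panels run on a common calendar instead. Suppose a marketplace introduces an automatic pricing tool that sellers may switch on or off each week. Its effect changes with market conditions, so last year's non-users say little about this week. The platform must keep finding sellers who will switch the tool off. It faces two new obstacles:

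1. Donors see their own outcomes. They learn when control is bad, leave, and remember.
2. The platform's information expires. It needs donors to stay informed, and it must be informed to attract donors.

We determine, up to constant factors, what the platform can achieve. The following table gives some consequences.

| | Assigned donors | Voluntary donors |
|---|---|---|
| Effective precision per date, $\lambda$ | $N/\sigma^2$ | $N/(\sigma^2+\tau)$ |
| Squared error for $\sigma=1$, $\tau\le\sqrt N$ | $1/N$ | $\tau/N$ |
| Squared error as $\tau\to\infty$ | $0$ | $N^{-1/2}$ |
| Units needed to sustain overlap | $1$ | $\sigma^2/\tau+\tau/\sigma^2$ |

With assigned donors, a more stable environment is easier to measure. With voluntary donors it can be harder, because a unit that has learned that control is bad remains right for longer.

**Overview of paper.** Section 2 gives the model. Section 3 proves the lower bounds, using a limit on how long any unit can be kept under an inferior intervention. Section 4 gives a matching policy that rotates units through the donor pool, and Appendix A analyzes it. Appendix B treats forward-looking units.

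We take the unit factors and the mean outcomes under treatment as known. This isolates the missing outcomes under control and makes the lower bounds stronger, but it restricts the upper bounds. The constants may depend on the rank.

### 1.1 Related work

**Synthetic control methods.** We use the latent factor model and span condition of Agarwal et al. (2020) and Ngo et al. (2026). Abadie and Zhao (2021) and Farias et al. (2022) design synthetic control experiments in which interventions can be assigned.

**Incentivized exploration.** This literature began with Kremer et al. (2014) and Che and Hörner (2018). Like Ngo et al., we borrow from Mansour et al. (2020) the idea of hiding exploration among useful recommendations. Sellke and Slivkins (2023) and Schiffer and Sellke (2025) bound its sample complexity, and Li and Slivkins (2022) obtain optimal estimation error for incentivized trials. In these papers each agent acts once and believes the environment is static.

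Chakraborty and Chen (2024) allow drift and use payments. Ramalingam et al. (2026) allow drift and obtain approximate incentive compatibility for one-time agents who are unsure of their arrival times. Chakarov et al. (2026) give one-time agents outside information about fixed rewards.

**Persuasion with a changing state.** In Ely (2017) and Renault et al. (2017), the sender observes the state for free. The closest model to ours is that of Meigs et al. (2020). Their planner learns the two-state Markov condition of a road through long-lived drivers, one trip reveals the state, and the objective is travel time. We know of no earlier minimax estimation rates, or matching bounds on population size, for long-lived agents in a drifting environment.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $a\wedge b=\min\{a,b\}$ and $x_{\le t}=(x_0,\dots,x_t)$. Positive constants $c,C$ depend only on the parameters $\kappa,\gamma\in(0,1]$ below and may change between occurrences. Throughout, $\sigma,\tau\ge1$ and
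$$\lambda=\frac N{\sigma^2+\tau},\qquad R(\lambda)=\frac1{1+\lambda+\sqrt{\lambda\tau}}.$$

### 2.1 Our panel data setting

**Assumption 2.1 (Latent Factor Model).** Under control ($d=0$) or treatment ($d=1$), unit $i\in[N]$ has outcome
$$y^{(d)}_{it}=\langle v_i,u_t^{(d)}\rangle+\varepsilon_{it}^{(d)}$$
at date $t$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the factors. The vectors $v_i\in\mathbb R^r$ and the arbitrary sequence $u_t^{(1)}$ are known. Moreover, $\|v_i\|\le1$ and $\sum_iv_iv_i^\top\succeq\kappa N I_r$.

Let $x_t=u_t^{(0)}-u_t^{(1)}$, and let $g_{it}=\langle v_i,x_t\rangle$ be unit $i$'s gain from control. Estimating its counterfactual trajectory is the same as estimating $(g_{it})_t$.

Write $a_{it}=1$ if unit $i$ takes control at date $t$, and $a_{it}=0$ otherwise. A unit with $a_{it}=1$ is a *donor* and generates the observation $z_{it}=g_{it}+\varepsilon^{(0)}_{it}$. Treated outcomes are independent noise around known means, so we omit them from histories. *Overlap holds at date $t$* if $\{v_i:a_{it}=1\}$ spans $\mathbb R^r$.

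**Assumption 2.2 (Drifting Factors).** The process $x$ is drawn from a common prior, with $\|x_t\|\le1$. For all $i$ and $t\ge0$:

1. *Reluctance.* $\mathbb E g_{i0}\le-\gamma$ and $\mathbb E[g_{i,t+1}+\gamma\mid x_{\le t}]\le e^{-1/\tau}(g_{it}+\gamma)$.
2. *Persistence.* $\mathbb E[\|x_{t+s}-x_t\|^2\mid x_{\le t}]\le s/(\gamma\tau)$ for all $s\ge0$.
3. *Fighting chance.* $\Pr(g_{i,t+s}\ge\gamma\mid x_{\le t})\ge\gamma$ for all $s\ge\tau/\gamma$.

Reluctance says that forecasts revert to a preference for treatment. It holds for a stationary autoregression with coefficient $e^{-1/\tau}$ and $\mathbb Eg_{it}\le-\gamma$. We assume neither stationarity nor the Markov property.

**Example 2.3.** Suppose a unit vector $\mathbf e$ has $\langle v_i,\mathbf e\rangle\ge8\gamma$ for all $i$. (Reluctance already forces this with $\gamma$ in place of $8\gamma$.) Let $\Theta_0$ be uniform on $[0,2\pi)$, and give $\Theta$ independent $\mathcal N(0,2/\tau)$ increments. Set
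$$x_t=f(\Theta_t)\,\mathbf e,\qquad f(\theta)=(3\cos\theta-1)/4.$$
Reluctance holds because $\mathbb E[\cos\Theta_{t+1}\mid\Theta_{\le t}]=e^{-1/\tau}\cos\Theta_t$ and $\mathbb Eg_{it}\le-2\gamma$. Persistence holds because $f$ is 1-Lipschitz and $\gamma\le1/8$. After $8\tau$ steps, the conditional density of the angle modulo $2\pi$ is at least half the uniform density. So $\cos\Theta\ge1/2$, which implies $g_i\ge\gamma$, has conditional probability at least $1/6$. This gives the fighting chance.

### 2.2 Recommendations and beliefs

> **Protocol.** The principal commits to a randomized policy. At each date $t=1,2,\dots$:
> 1. The principal sends each unit a private message, or stays silent.
> 2. Each unit chooses control or treatment.
> 3. Each unit sees its own outcome. The principal sees all choices and outcomes.

Let $\mathcal F_{it}$ contain unit $i$'s messages through date $t$ and all its earlier choices and outcomes. Put $\mu_{it}=\mathbb E[g_{it}\mid\mathcal F_{it}]$. The unit takes control if $\mu_{it}>0$ and treatment if $\mu_{it}<0$, with any fixed rule for ties. This determines behavior by induction on $t$.

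Every policy can be converted into Bayesian incentive-compatible recommendations. The principal computes each unit's choice and announces only that choice. The tower property then gives obedience conditional on the unit's whole private history.

During a finite initial *pilot*, the principal may also order units to take control. Some pilot is necessary, since otherwise nobody has information and nobody becomes the first donor.

Everything known before the outcomes of date $t+1$ is a function of $x_{\le t}$ and of randomness independent of $x$. The conditional inequalities in Assumption 2.2 therefore remain true when we also condition on that information.

## 3 The limits of a voluntary control group

**Theorem 3.1.** Under the prior of Example 2.3, the following hold for every policy with a finite pilot.

(a) For every unit $i$ and all estimators $\hat g_{it}$, even ones that use the entire future of the panel,
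$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E(\hat g_{it}-g_{it})^2\ge cR(\lambda).$$

(b) If $N\le c(\sigma^2/\tau+\tau/\sigma^2)$, then
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\Pr(\text{no donor at date }t)\ge c.$$

The proof uses one result for each obstacle in the introduction. The first adapts the entropy accounting of Gossner (2011) and Russo and Van Roy (2016). Its bound does not depend on the length of the interval.

**Lemma 3.2 (Donor Budget).** Let $J$ be a finite interval of dates after the pilot. Let $B$ be an event determined by $x$ on which $g_{it}\le-\gamma$ for all $t\in J$. Under every prior and policy,
$$\mathbb E\Big[\mathbf 1_B\sum_{t\in J}a_{it}\Big]\le\frac{4\sigma^2}{\gamma^2}.$$

*Proof.* Let $q_t=\Pr(B\mid\mathcal F_{it})$. On $\{a_{it}=1,q_t>0\}$, define
$$\mathrm{kl}_t=\mathrm{KL}\big(\mathrm{Law}(z_{it}\mid\mathcal F_{it},B)\,\big\|\,\mathrm{Law}(z_{it}\mid\mathcal F_{it})\big),$$
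and set $\mathrm{kl}_t=0$ elsewhere. By Bayes' rule, observing $z_{it}$ raises $q\log q$ by $q_t\mathrm{kl}_t$ in conditional expectation. By Jensen's inequality, messages cannot lower its expectation. Since $q\log q\in[-1,0]$,
$$\sum_{t\in J}\mathbb E[q_t\,\mathrm{kl}_t]\le1.\tag{1}$$

Given $\mathcal F_{it}$, the variable $z_{it}$ has mean $\mu_{it}$ and is sub-Gaussian with variance proxy $1+\sigma^2\le2\sigma^2$. Given $B$ as well, its mean is at most $-\gamma$. The Donsker–Varadhan inequality yields
$$\mu_{it}+\gamma\le2\sigma\sqrt{\mathrm{kl}_t}\quad\text{on }\{a_{it}=1,\ q_t>0\}.\tag{2}$$
A donor has $\mu_{it}\ge0$, so $q_t\mathrm{kl}_t\ge q_ta_{it}\gamma^2/(4\sigma^2)$. Now use (1) and $\mathbb E[q_ta_{it}]=\mathbb E[\mathbf 1_Ba_{it}]$. ∎

The second result shows that a small population loses information faster than it can replace it.

**Proposition 3.3 (Extinction).** Suppose $N\tau\le\gamma^2\sigma^2$. Under every prior satisfying Assumption 2.2 and every policy, the expected number of donors $s+1$ dates after the pilot is at most $4N\gamma^{-2}e^{-s/\tau}$. Almost surely, only finitely many dates have a donor.

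*Proof.* Fix $t$ after the pilot. Let $p_{it}$ and $p^+_{it}$ be the means of $g_{it}$ given everyone's information just before and just after the outcomes of date $t$. Put $V_t=\sum_i\mathbb E(p_{it}+\gamma)_+^2\le4N$.

We have $\mathbb E[a_{it}p_{it}]=\mathbb E[a_{it}\mu_{it}]\ge0$, so $\gamma\,\mathbb Ea_{it}\le\mathbb E[a_{it}(p_{it}+\gamma)_+]$. Cauchy–Schwarz gives $\sum_i\mathbb Ea_{it}\le V_t/\gamma^2$.

Each observation carries at most $1/(2\sigma^2)$ nats of information about $x_t$. By Pinsker's inequality,
$$\mathbb E(p_{it}^+-p_{it})^2\le\sigma^{-2}\sum_k\mathbb Ea_{kt}\le\frac{V_t}{\gamma^2\sigma^2}.$$
Reluctance gives $p_{i,t+1}+\gamma\le e^{-1/\tau}(p^+_{it}+\gamma)$. Apply $(y+\xi)_+^2\le y_+^2+2y_+\xi+\xi^2$ to the martingale increment $\xi=p_{it}^+-p_{it}$. This gives
$$V_{t+1}\le e^{-2/\tau}\Big(1+\frac N{\gamma^2\sigma^2}\Big)V_t\le e^{-1/\tau}V_t.$$
The last claim follows from Borel–Cantelli. ∎

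*Proof of Theorem 3.1.* Discard the pilot and the next $\lceil\tau\rceil$ dates, and split the rest into blocks of $\lceil\tau\rceil$ dates. It suffices to bound the average over each block $J$.

Let $J^+$ consist of the dates at distance less than $\tau$ from $J$, so $|J^+|\le4\tau$. Define
$$B=\{\Theta_s\bmod2\pi\in[\pi/2,5\pi/6]\text{ for all }s\in J^+\}.$$
The angle starts uniform, and its increments over $J^+$ have total variance at most 8. Embedding them in a Brownian motion shows that $\Pr(B)\ge p_0$ for an absolute constant $p_0>0$. On $B$, every gain is at most $-\gamma$ throughout $J^+$. Lemma 3.2 and the trivial bound $|J^+|$ give
$$\mathbb E\Big[\mathbf 1_B\sum_i\sum_{s\in J^+}a_{is}\Big]\le CN(\sigma^2\wedge\tau)\le C\lambda\sigma^2\tau.\tag{3}$$

*Part (a).* We use Le Cam's two-point method along a shift of the path. Put
$$\lambda'=\max\{\lambda,1/\tau\},\qquad w=\big\lceil\sqrt{\tau/\lambda'}\,\big\rceil,\qquad \Delta^2=\frac{c_1}{\lambda'w},$$
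where $c_1\le(\pi/12)^2$ is chosen below. Then $\Delta\le\pi/12$.

Fix $t\in J$. Let $\phi_s=\Delta(1-|s-t|/w)_+$, which is supported in $J^+$. Let $S_t$ count the donor observations at dates with $|s-t|<w$.

Write $\Pi$ and $\Pi'$ for the laws of $\Theta$ and $\Theta-\phi$. Their KL divergence is $\Delta^2\tau/(2w)\le c_1/2$, so $\mathrm{TV}(\Pi,\Pi')\le\sqrt{c_1}/2$.

The policy and the units' strategies are fixed functions of their histories. They define a law $P_\theta$ of all the data for every path $\theta$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(P_\theta,P_{\theta+\phi})\le\frac\Delta{2\sigma}\sqrt{\mathbb E_\theta S_t}.$$
For $\theta\in B$, the shift changes $g_{it}$ by at least $8\gamma\cdot\frac34\sin(\pi/12)\,\Delta\ge\gamma\Delta$. So the risk $L(\theta)=\mathbb E_\theta(\hat g_{it}-g_{it})^2$ satisfies
$$L(\theta)+L(\theta+\phi)\ge\tfrac12\gamma^2\Delta^2\big(1-\mathrm{TV}(P_\theta,P_{\theta+\phi})\big).$$

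The Bayes risk equals both $\int L(\theta)\,d\Pi$ and $\int L(\theta+\phi)\,d\Pi'$. Integrating the last display over $B$ against $\Pi\wedge\Pi'$ gives
$$\mathbb E(\hat g_{it}-g_{it})^2\ge\frac{\gamma^2\Delta^2}4\Big(p_0-\frac{\sqrt{c_1}}2-\frac\Delta{2\sigma}\sqrt{\mathbb E[\mathbf 1_BS_t]}\Big).$$
By (3), the average of $\mathbb E[\mathbf 1_BS_t]$ over $t\in J$ is at most $Cw\lambda'\sigma^2$. The average of the bracket is therefore at least $p_0-C\sqrt{c_1}$, which exceeds $p_0/2$ for small $c_1$. Finally, $\lambda'w\le\lambda'+\sqrt{\lambda'\tau}\le2/R(\lambda)$.

*Part (b).* If $\sigma^2\ge\tau$, then $N\le2c\sigma^2/\tau$, and Proposition 3.3 applies for small $c$. Otherwise $N\le2c\tau/\sigma^2$. By (3), the average over $J$ of $\Pr(B\text{ and some donor at }t)$ is at most $CN\sigma^2/\tau$. This is below $p_0/2$ for small $c$. ∎

## 4 Incentivized exploration with rotating donors

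Lemma 3.2 suggests asking each unit to serve for about $\sigma^2\wedge\tau$ dates and then leaving it alone for about $\tau$ dates.

The difficulty is that the principal cannot make a donor stop. While control is good, donors stay and remain well informed. When it turns bad they may all leave together, and there may be nobody left to persuade. The policy therefore slows recruitment as donors accumulate. It also shares its data with donors who stay, which lets us bound their rate of departure.

Set
$$K=1+\lceil5/\gamma\rceil,\qquad \beta=\frac\gamma{32(K+1)},\qquad \eta=\frac{\gamma^2}{512},\qquad m=\frac{\kappa N}4,$$
$$h=\Big\lceil\frac{\gamma^3(\sigma^2\wedge\tau)}{3200}\Big\rceil,\qquad M=\Big\lceil\frac{2\tau}{\gamma h}\Big\rceil,\qquad \ell=Mh,\qquad w=\big\lceil\sqrt{\tau/\lambda}\,\big\rceil.$$
Divide time into *epochs* of $\ell$ dates, each made of $M$ *slots* of $h$ dates. During epoch $j$, a unit is *rested* if it has taken treatment and heard nothing since the start of epoch $j_0=\max\{j-K,1\}$.

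> **Algorithm 1: Rotating Donors.** In each epoch $j=1,2,\dots$:
>
> 1. Let $A_j$ be the donors at the last date of epoch $j-1$, with $A_1=\emptyset$. *Debrief* each of them: reveal the complete history $\mathcal G_j$ before epoch $j$, including past random draws.
> 2. Set $D_j=m-|A_j|$ and $n_j=\lfloor\beta D_j\rfloor$.
> 3. Draw a list of $\lfloor\beta m\rfloor$ independent *tickets*. Each names a uniformly random unit and is independently marked *explore* with probability $\eta$.
> 4. Draw $U_j$ uniformly from $[0,1)$. Deal the first $n_j$ tickets in order, giving slot $k$ exactly $\nu_k=\lfloor kn_j/M+U_j\rfloor-\lfloor(k-1)n_j/M+U_j\rfloor$ of them.
> 5. At the first date $t$ of a slot, consider each of its tickets that names a rested unit $i$. *Call* that unit, meaning recommend control, if either
>    - the ticket is marked explore, or
>    - $j\ge2$, $D_{j-1}\ge m/2$ and $\langle v_i,\hat x_{t-1}\rangle\ge\gamma/2$.
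>
> All calls are the same message, and a unit receives at most one per slot. Nothing else is sent. Epoch 1 is the pilot, in which a call is an order to take control for the slot.

**The estimator.** For an interval $I$, let $O_I$ be the pairs $(i,s)$ such that $s\in I$, $a_{is}=1$, and $i$ was called in the slot containing $s$. Put $\Sigma_I=\sum_{O_I}v_iv_i^\top$. Let $\hat x_I$ be the projection of $\Sigma_I^{-1}\sum_{O_I}v_iz_{is}$ onto the unit ball, or $0$ if $\Sigma_I$ is singular.

For $t\ge w$, set $\hat x_t=\hat x_I$, where $I$ is the latest interval of $w$ dates that ends by $t$ and lies within one epoch. Before projection, $\langle v_i,\hat x_t\rangle$ is a synthetic control. It combines recent donor observations with weights that reproduce $v_i$.

**Theorem 4.1.** There is $C_0=C_0(\kappa,\gamma)$ such that the following holds whenever $\tau\ge C_0$ and $N\ge C_0(1+\sigma^2/\tau)$. For every prior satisfying Assumption 2.2, Algorithm 1 guarantees at every date $t\ge w$ that
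$$\mathbb E\max_i\big(\langle v_i,\hat x_t\rangle-g_{it}\big)^2\le CR(\lambda),\qquad \Pr(\text{overlap fails at }t)\le\frac{C(1+\tau/\sigma^2)}N.$$
After the pilot, every called unit strictly prefers control, given its entire private history.

*Proof Sketch.* The complete proof is in Appendix A. Recruiting in proportion to $D_j$ keeps most units rested. A debriefed unit shares the principal's belief, so mean reversion makes it leave with constant probability per epoch. Thus $D_j$ recovers quickly from any history.

A rested unit's information is $K$ epochs old. Whatever it saw then, it must now consider it likely that recruitment has recovered and the principal is informed. It therefore follows a call, and its own outcomes are too noisy to change its mind quickly. ∎

Some lower bound on $\tau$ is needed. If $e^{-1/\tau}(1+\gamma)<\gamma$, every forecast favors treatment.

**Corollary 4.2.** Let $\tau\ge C_0$, and let the unit factors satisfy Assumption 2.1 and the condition of Example 2.3. Consider the worst case over priors satisfying Assumption 2.2.

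(a) The minimax long-run mean squared error is of order $R\big(N/(\sigma^2+\tau)\big)$.

(b) Fix a sufficiently small $p>0$. Order $\sigma^2/\tau+\tau/\sigma^2$ units are necessary and sufficient for overlap to hold with probability at least $1-p$ at each date after the pilot. The constant in the sufficient condition may depend on $p$.

*Proof.* Combine Theorems 3.1 and 4.1. In part (a), if $N<C_0(1+\sigma^2/\tau)$ then $\lambda\tau<C_0$ and $R(\lambda)\ge c$, so the estimator $0$ suffices. ∎

**Assigned donors.** If the principal can assign interventions, the trivial form of (3) holds with $\lambda=N/\sigma^2$. The same proof then gives the lower bound $cR(N/\sigma^2)$. Least squares over a moving window, with all units under control, attains it.

**Orthogonal types.** Suppose the population consists of $r$ equal types, each with its own scalar factor satisfying Assumption 2.2. Running the algorithm within each type gives error $O(R(\lambda/r))$ for each unit, with constants free of $r$. This is tight when the factors are independent copies of Example 2.3, since the other types then act as randomization by the principal.

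## 5 Conclusion

One pilot experiment can start a control group that renews itself forever, even when units remember everything. Each unit can supply about $\sigma^2\wedge\tau$ observations of an inferior intervention per $\tau$ dates, and this determines the minimax rate. These results answer the calendar-time form of the question of Ngo et al. on how many units overlap requires.

Three extensions remain open: learning the unit factors and treated means within the policy, finding the sharp dependence on rank for general unit factors, and matching the lower bound for forward-looking units.

## A Appendix for Section 4: Incentivized exploration with rotating donors

The hypothesis on $N$ says that $\lambda\tau\ge C_0$. For large $C_0$, the parameters satisfy $h\le\sigma^2$, $w\le\ell$, $\beta m\ge12$, and
$$M\le C\Big(1+\frac\tau{\sigma^2}\Big),\qquad \sigma^2M\le\frac{Cm}\lambda,\qquad \frac1{\lambda w}+\frac{w-1}\tau\le6R(\lambda).\tag{4}$$
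For the last bound, note that $w\ge2$ implies $\lambda\le\sqrt{\lambda\tau}$. No constant $C$ below depends on $C_0$.

We prove two properties by induction on the date $t$.

- **(P1)** A unit that hears nothing at $t$ takes treatment, provided that $t=1$ or it took treatment at $t-1$.
- **(P2)** A unit called at $t>\ell$ has $\mu_{it}\ge\gamma/4$.

Lemmas A.1–A.3 use these properties only up to the last date of the epoch, call or interval in question. Lemma A.4 closes the induction.

### A.1 The reserve of rested units

**Lemma A.1.**

(a) $D_{j+1}\ge(1-\beta)D_j>0$. At the start of any slot in epoch $j$, at most $\kappa N/2$ units are unrested or named by a ticket of that epoch.

(b) $\mathbb E[|A_{j+1}|\mid\mathcal G_j]\le(1-\gamma/2)|A_j|+\beta m$.

(c) $\mathbb E[m/D_j]\le32/\gamma^2$.

*Proof.* By (P1), a unit outside $A_j$ takes treatment until it is called. Hence
$$D_{j+1}\ge(1-\beta)D_j+|A_j\setminus A_{j+1}|.\tag{5}$$
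Every unrested unit belongs to $A_{j_0}$ or was called in epochs $j_0,\dots,j$. The count in (a) is therefore at most $m+(K+1)\beta m\le2m$. This proves (a).

Let $i\in A_j$, and let $t$ be the last date of epoch $j$. The unit knows $\mathcal G_j$, so reluctance gives
$$\mathbb E[\mu_{it}\mid\mathcal G_j]=\mathbb E[g_{it}\mid\mathcal G_j]\le-\gamma+2e^{-\ell/\tau}\le-\gamma/2.$$
Since $\mu_{it}\ge-1$, we get $\Pr(i\notin A_{j+1}\mid\mathcal G_j)\ge\gamma/2$. With (5), this proves (b).

It also shows that, with conditional probability at least $\gamma/4$, at least a $\gamma/4$ fraction of $A_j$ leaves. On that event (5) gives $D_{j+1}\ge\gamma m/4$. Thus
$$\mathbb E\Big[\frac m{D_{j+1}}\,\Big|\,\mathcal G_j\Big]\le\frac{1-\gamma/4}{1-\beta}\cdot\frac m{D_j}+\frac4\gamma\le\Big(1-\frac\gamma8\Big)\frac m{D_j}+\frac4\gamma.$$
Part (c) follows from $D_1=m$. ∎

### A.2 Causal parameter recovery

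**Lemma A.2.** Condition on the whole path $x$ and the history up to a call. The called unit takes control throughout its slot with probability at least $1/2$, over its own noise in that slot.

*Proof.* This is immediate in the pilot. Otherwise, suppose unit $i$ is called at $t$, and let $\Pi$ be its posterior on the vector $g=(g_{is})$ of gains in the slot. By (P2) and persistence, at each date $s$ in the slot,
$$\int g_s\,d\Pi\ge\frac\gamma4-\sqrt{\frac{h-1}{\gamma\tau}}\ge\frac\gamma8.$$
No further message can arrive in the slot. While the unit stays, $\mu_{is}$ therefore has the sign of $\int g_s\Lambda_s(g)\,d\Pi$, where
$$\Lambda_s(g)=\exp\Big(\sigma^{-2}\sum_{t\le s'<s}\big(g_{s'}z_{is'}-g_{s'}^2/2\big)\Big).$$
Here $z_{is'}$ is the potential observation under control. The unit stays throughout if
$$W:=\int\max_s|\Lambda_s-1|\,d\Pi<\gamma/8.$$

Put $\zeta=(h-1)/\sigma^2\le\gamma^2/3200$. If the observations were i.i.d. $\mathcal N(0,\sigma^2)$, each $\Lambda_s(g)$ would be a martingale with mean 1 and variance at most $e^\zeta-1\le2\zeta$. Doob's and Markov's inequalities would then give
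$$\Pr(W\ge\gamma/8)\le(16/\gamma)\sqrt{2\zeta}\le0.4.$$
For every path $x$, the true law of the first $h-1$ observations is within $\sqrt\zeta/2<0.1$ of this law in total variation. ∎

**Lemma A.3.** Let $I$ be an interval of $b$ dates in epoch $j$, and let $t\ge\max I$. Conditional on $(\mathcal G_j,U_j)$,
$$\Pr(\Sigma_I\text{ is singular})\le\frac{C(h\wedge b)M}{bD_j},\qquad \mathbb E\|\hat x_I-x_t\|^2\le C\Big(\frac{\sigma^2M}{bD_j}+\frac{t-\min I}\tau\Big).$$

*Proof.* If $bn_j/M<2(h\wedge b)$, then $\beta D_j\le3(h\wedge b)M/b$ and both bounds are trivial. Assume otherwise.

For each dealt ticket $p$, let $o_p\le h\wedge b$ be the number of dates its slot shares with $I$. Put $Q=\sum_po_p$. For each level $1,\dots,h\wedge b$, the slots sharing at least that many dates with $I$ are consecutive. Their ticket count differs from its mean over $U_j$ by less than 1. Summing over levels gives $|Q-bn_j/M|\le h\wedge b$, and hence
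$$Q\ge\frac{\beta bD_j}{4M}.\tag{6}$$

Set $Y_p=v_iv_i^\top$ if ticket $p$ is marked explore, is the first ticket of its slot to name the rested unit $i$, and that unit stays for the whole slot. Otherwise set $Y_p=0$. Then $\Sigma_I\succeq\sum_po_pY_p$.

Reveal $x$ first. Then, slot by slot, reveal each ticket in turn along with the named unit's noise for that slot, and finally the slot's remaining noise. By Lemma A.1(a), the eligible units always have Gram matrix at least $(\kappa N/2)I_r$. Their noise in the slot has not been revealed, so Lemma A.2 gives
$$\mathbb E[Y_p\mid\text{past}]\succeq(\eta\kappa/4)I_r.$$
The martingale $\sum_po_p(Y_p-\mathbb E[Y_p\mid\text{past}])$ has expected squared Frobenius norm at most $(h\wedge b)Q$. By Chebyshev's inequality,
$$\Sigma_I\succeq(\eta\kappa Q/8)I_r\quad\text{except with probability }C(h\wedge b)/Q.\tag{7}$$
With (6), this proves the first bound.

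On the event in (7),
$$\|\hat x_I-x_t\|\le\frac CQ\Big(\sum_{(i,s)\in O_I}\|x_s-x_t\|+\Big\|\sum_{(i,s)\in O_I}v_i\varepsilon^{(0)}_{is}\Big\|\Big).$$
The number of pairs at date $s$ is at most the number of tickets in its slot. These ticket counts are fixed by the conditioning and sum to $Q$ over $I$. By Minkowski's inequality and persistence, the first sum has second moment at most $Q^2(t-\min I)/(\gamma\tau)$.

The second sum is a martingale in calendar time, since choices precede outcomes. Its second moment is at most $\sigma^2Q$. Outside the event in (7), the squared error is at most 4. The second bound now follows from (6) and $h\le\sigma^2$. ∎

### A.3 Incentive compatibility

**Lemma A.4.** If (P1) and (P2) hold before date $t$, they hold at $t$.

*Proof of (P2).* Let $t$ begin a slot of epoch $j\ge2$, and let $\nu$ be that slot's number of tickets. Fix a unit $i$. If it is called, its history since the start of epoch $j_0$ consists only of treatment, silence and this call. The rest of its information is contained in $\mathcal G_{j_0}$. It therefore suffices to prove
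$$\mathbb E\big[(g_{it}-\gamma/4)\mathbf 1_{\{i\text{ is called at }t\}}\mid\mathcal G_{j_0}\big]\ge0.\tag{8}$$
Condition on $\mathcal G_{j_0}$ throughout. We may assume $i\notin A_{j_0}$, since otherwise it cannot be called.

Put $\bar\nu=\beta m/M$ and $\xi=|g_{it}-\langle v_i,\hat x_{t-1}\rangle|$. Define the events
$$E=\{D_{j-1}\ge m/2\},\qquad S=\{i\text{ is rested at }t\},\qquad G=E\cap\{\langle v_i,\hat x_{t-1}\rangle\ge\gamma/2\}.$$
The offset $U_j$ is independent of $x$, $\mathcal G_j$ and the current ticket list. Given these, $\nu$ has mean $n_j/M\le\bar\nu$. We need three estimates.

*Recruitment has probably recovered.* Lemma A.1(b) gives
$$\mathbb E|A_{j-1}|\le(1-\gamma/2)^{K-1}m+2\beta m/\gamma\le m/4.$$
This also holds when $j_0=1$, because $A_1=\emptyset$. Hence $\Pr(E)\ge1/2$. On $E$ we have $D_j\ge m/3$ and $n_j\ge\beta m/4$. The event $E$ belongs to $\mathcal G_{j-1}$, which ends more than $\ell$ dates before $t$. The fighting chance now gives
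$$\mathbb E\big[\nu\mathbf 1_E\mathbf 1_{\{g_{it}\ge\gamma\}}\big]\ge\gamma\bar\nu/8.\tag{9}$$

*The principal is informed on $E$.* The window defining $\hat x_{t-1}$ lies in epoch $j-1$ or $j$, and starts at most $2w-1$ dates before $t$. On $E$, Lemma A.3 and (4) bound the conditional second moment of $\xi$ by $C(R(\lambda)+1/\tau)$. For large $C_0$, this is at most $(\gamma^2/256)^2$.

If the window is in epoch $j$, the conditioning in that lemma fixes $\nu$. If it is in epoch $j-1$, first average $\nu$ over $U_j$. In both cases,
$$\mathbb E[\nu\xi\mathbf 1_E]\le\gamma^2\bar\nu/256.\tag{10}$$

*The unit is probably still rested.* If $S$ fails, some ticket on the lists of epochs $j_0,\dots,j$ names $i$. This has probability at most $(K+1)\beta=\gamma/32$. Averaging over $U_j$ gives
$$\mathbb E[\nu\mathbf 1_{S^c}]\le\gamma\bar\nu/32.\tag{11}$$

Now observe that
$$\mathbf 1_{S\cap G}\ge\mathbf 1_E\mathbf 1_{\{g_{it}\ge\gamma\}}-(2\xi/\gamma)\mathbf 1_E-\mathbf 1_{S^c}.$$
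So (9)–(11) imply $\mathbb E[\nu\mathbf 1_{S\cap G}]\ge\gamma\bar\nu/16$.

The current slot's tickets are fresh given $x$, $U_j$ and the history before $t$. On $S\cap G$, the probability of a call is $1-(1-1/N)^\nu$, which lies in $[\nu/(2N),\nu/N]$. On that event $g_{it}-\gamma/4\ge\gamma/4-\xi$. Elsewhere the probability of a call is at most $\eta\nu/N$, and $g_{it}-\gamma/4\ge-2$. Hence $N$ times the left side of (8) is at least
$$\frac\gamma8\,\mathbb E[\nu\mathbf 1_{S\cap G}]-\mathbb E[\nu\xi\mathbf 1_E]-2\eta\bar\nu\ \ge\ \gamma^2\bar\nu\Big(\frac1{128}-\frac1{256}-\frac1{256}\Big)=0.$$

*Proof of (P1).* A unit that chose treatment at $t-1$ had $\mu_{i,t-1}\le0$ and made no observation. By reluctance, its mean for $g_{it}$ before the new message is negative. The same is true at $t=1$. Such a unit is not debriefed, so it receives either a call or silence.

After the pilot, a call makes the mean positive by (P2), so silence leaves it negative. During the pilot, silence is certain for an unrested unit. A rested unit's history then depends only on draws that are independent of $x$. In each case the silent unit chooses treatment. ∎

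### A.4 Proof of Theorem 4.1

By Lemma A.4, (P1) and (P2) hold at all dates, which proves the claim about called units. The window defining $\hat x_t$ lies in some epoch $j$ and starts at most $2(w-1)$ dates before $t$. Lemma A.3, Lemma A.1(c) and (4) give
$$\mathbb E\|\hat x_t-x_t\|^2\le C\Big(\frac{\mathbb E[m/D_j]}{\lambda w}+\frac{w-1}\tau\Big)\le CR(\lambda).$$
This bounds the error of all units at once, because $\|v_i\|\le1$.

For overlap, apply Lemma A.3 with $I=\{t\}$, where now $j$ is the epoch containing $t$. The failure probability is at most $CM\,\mathbb E[1/D_j]\le C(1+\tau/\sigma^2)/N$. ∎

## B Extension to forward-looking units

A patient unit might take control in order to learn, or because the principal promises future information in return. We show that the error lower bound survives both motives.

Suppose units discount at rate $\delta\in[0,1)$, and put $H=\delta/(1-\delta)$. Include any private randomization in $\mathcal F_{it}$. A unit can always take treatment forever, so any equilibrium satisfies
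$$\mathbb E\Big[\sum_{s\ge t}\delta^{s-t}a_{is}g_{is}\,\Big|\,\mathcal F_{it}\Big]\ge0\tag{12}$$
at every date after the pilot.

**Theorem B.1.** For any behavior satisfying (12), Theorem 3.1(a) holds with $\lambda$ replaced by
$$\lambda_H=\frac N{\sigma^2}\cdot\frac{\sigma^2+H}{\sigma^2+H+\tau}.$$
In particular, the lower bound keeps its order when $H=O(\sigma^2)$. For fixed $N$, $\sigma$ and $\delta$, the error stays bounded away from zero as $\tau\to\infty$.

*Proof.* Behavior entered the proof of Theorem 3.1(a) only through (3). It suffices to show that $Y=\sum_{s\in J}\mathbb E[q_sa_{is}]$ is at most $12(\sigma^2+H)/\gamma^2$, in the setting of Lemma 3.2. Inequalities (1) and (2) hold for any behavior.

Write $J=\{t_1,\dots,t_2\}$. Define $\bar q_{t_1}=q_{t_1}$ and $\bar q_s=\delta\bar q_{s-1}+(1-\delta)q_s$. Multiply (12) by $q_{t_1}$ at $t=t_1$, and by $(1-\delta)q_t$ at the other dates of $J$. Add these inequalities and take expectations. Dates after $t_2$ contribute at most $H$, so
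$$\sum_{s\in J}\mathbb E[\bar q_sa_{is}\mu_{is}]\ge-H.\tag{13}$$

Let $\Phi_s=\mathbb E[q_s\log q_s]$, which is nondecreasing and lies in $[-1,0]$. The inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ and the martingale property give
$$\mathbb E(\sqrt{q_s}-\sqrt{q_t})^2\le\Phi_s-\Phi_t\qquad(t\le s).$$
The function $(\sqrt a-\sqrt b)^2$ is convex in $b$. For $t_1<u\le s$, the average $\bar q_s$ puts weight $\delta^{s-u+1}$ on dates before $u$. Therefore
$$Z:=\sum_{s\in J}\mathbb E(\sqrt{q_s}-\sqrt{\bar q_s})^2\le\sum_{u=t_1+1}^{t_2}(\Phi_u-\Phi_{u-1})\sum_{s\ge u}\delta^{s-u+1}\le H.$$

Since $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt a\,|\sqrt a-\sqrt b|$, Cauchy–Schwarz gives
$$\sum_{s\in J}\mathbb E[a_{is}|q_s-\bar q_s|]\le Z+2\sqrt{YZ}.$$
By (1), (2) and Cauchy–Schwarz,
$$\sum_{s\in J}\mathbb E[q_sa_{is}\mu_{is}]\le-\gamma Y+2\sigma\sqrt Y.$$
Combining these two bounds with (13) and $|\mu_{is}|\le1$ yields $\gamma Y\le2H+2(\sigma+\sqrt H)\sqrt Y$. Hence $Y\le12(\sigma^2+H)/\gamma^2$. ∎
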